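# On the Approximation Power of Neural Solvers for Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neural solvers for combinatorial optimization read a weighted instance, output a score for each variable and label, and decode by sampling or by argmax. The known limits of such solvers rely on bounded depth or on the absence of node identifiers. We determine their worst-case power when neither restriction is imposed. For every maximum constraint satisfaction problem, continuous solvers with a bounded number of output heads achieve exactly the integrality ratio of the basic linear programming (LP) relaxation. The lower bound holds for every architecture and size, and uses no complexity assumption. For Max-Cut on $n$ vertices, exactly $n-1$ sampling heads are needed to exceed the ratio $1/2$. On unweighted instances, every deterministic algorithm that beats the LP must sometimes change a constant fraction of its output when one constraint is added. The proof realizes every LP gap by an instance with a finite $2$-group of symmetries, and then shows that a continuous solver cannot always break these symmetries.

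## 1 Introduction

Solving many instances of one optimization problem invites a simple strategy: train a network once, and let it map each new instance to a solution. In a common design, the network returns a *heatmap*, which gives every variable a distribution over labels. An assignment is obtained by sampling the labels or by taking the most likely ones. Often several heatmaps are produced, by different heads, restarts or members of an ensemble, and the best is kept.

What approximation ratio can this design guarantee? A shallow graph network is limited because it sees only a neighborhood. An anonymous one is limited because it cannot distinguish symmetric nodes. Greater depth and node identifiers remove both obstacles, so one might expect large enough networks to approximate the optimum arbitrarily well.

An example shows otherwise. Give a Max-Cut solver a weighted complete bipartite graph. Move the vertices across one at a time, fading each out of one side and into the other, until the two sides have traded places. The final graph equals the initial one, so the output is also the same. The difference between the average outputs on the two sides has therefore changed sign, and it vanished somewhere along the way. At that moment the solver cuts at most half the weight of a bipartite graph.

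The difficulty in extending this argument is that a general problem has no two sides to exchange. The symmetries naturally attached to an LP solution form a full symmetric group, and Borsuk–Ulam theorems fail for such groups. We overcome this by simulating any symmetric group, to arbitrary accuracy, with a finite $2$-group.

Our main result is an exact characterization. For every constraint family, no fixed number of heads beats the basic LP on all large instances. Conversely, a number of heads independent of the instance size comes arbitrarily close to it. For Max-Cut, Max-DiCut and Max-2SAT, the barrier persists up to a linear number of heads, and it lies well below the ratios of classical polynomial-time algorithms.

Section 3 states the problem and Section 4 gives the definitions. Section 5 contains the theorems, and Section 6 outlines their proofs. Complete proofs are in the appendices.

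## 2 Related Work

**Expressivity of neural solvers.** Heatmap solvers were developed by Karalias and Loukas (2020) and Schuetz et al. (2022), among others. Sato et al. (2019) and Gamarnik (2023) limit the performance of graph networks through locality. Loukas (2020) proves depth–width lower bounds, and shows that sufficiently large networks with identifiers and powerful layers are universal. Chen et al. (2023) show that graph networks can represent linear programs. Yau et al. (2024) implement semidefinite relaxations by message passing on vector embeddings, followed by randomized rounding.

Our lower bound allows global computation, identifiers and unlimited size. To our knowledge, the worst-case ratio of heatmap solvers had not been determined in this generality.

**Linear programming thresholds and symmetry.** The basic LP marks the limit of constant-time algorithms on bounded-degree instances (Yoshida, 2011) and of low levels of the Sherali–Adams hierarchy (Ghosh and Tulsiani, 2017). Singer et al. (2025) relate it to sketching. Vondrák (2013) derives hardness from the gap between symmetric and unrestricted solutions, and Ene et al. (2013) connect this gap to the basic LP. We use the same principle, but need the symmetry group to be a $2$-group. Our construction of that group is related to the passage from binary symmetric operations to symmetric operations of all arities in Kolmogorov et al. (2015).

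Our upper bound adapts the variable folding of Raghavendra and Steurer (2009) and Yoshida (2011). It selects continuously from convex sets of approximate solutions and then approximates the selection by a network, a scheme that Fraiman (2026) applies to couplings.

**Topology and stability of algorithms.** Smale (1987) bounds the number of branches of an algorithm by topological means. Continuity also obstructs kinetic approximation (Meulemans et al., 2018) and canonicalization (Dym et al., 2024). The Borsuk–Ulam theorem that we need rests on Carlsson's (1984) proof of the Segal conjecture. Dol'nikov and Karasev (2011) apply it to Sylow $2$-subgroups of symmetric groups in convex geometry. Fleming and Yoshida (2024) prove polynomial sensitivity lower bounds for certain approximation problems, even for randomized algorithms. Our sensitivity bound concerns deterministic algorithms only, but it is linear and applies to every constraint family as soon as the LP is beaten.

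## 3 Problem Statement

We retain one property of a neural network: its output depends continuously on the constraint weights. This holds for multilayer perceptrons, message-passing networks and Transformers built from continuous layers. It also holds for any fixed number of gradient steps on a smooth loss from a fixed initialization. The network may be different for every instance size.

We call one network together with its decoder a *head*. A solver has $m$ heads and is credited with the best of them on each instance. A network with random input features, run with $m$ seeds fixed in advance, is also an $m$-head solver. Argmax decoding and the choice of the best head are both discontinuous, so the final assignment need not depend continuously on the input.

With one head for every assignment, the problem is solved exactly. The question concerns solvers that do not grow in this way:

*Which approximation guarantees are possible when the networks are arbitrary and the number of heads is bounded?*

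## 4 Continuous Solver Framework

### 4.1 Instances and Heatmaps

Write $\Delta(S)$ for the probability distributions on a finite set $S$, and $\Delta_q=\Delta([q])$. Fix $k,q\ge2$ and a finite family $\mathcal F$ of functions $f:[q]^k\to[0,1]$, none identically zero. A *constraint* is a tuple $e=(f;v_1,\dots,v_k)$ with $f\in\mathcal F$ and distinct $v_j\in[n]$. Let $E_n$ be the set of constraints. An *instance* is a weight vector $w\in\Delta(E_n)$.

A *heatmap* is an element $p\in\Delta_q^n$. Extending each $f$ multilinearly, we put
$$
\operatorname{val}(w,p)=\sum_{e}w_e\,f(p_{v_1},\dots,p_{v_k}),\qquad \operatorname{opt}(w)=\max_p\operatorname{val}(w,p).
$$
Thus $\operatorname{val}(w,p)$ is the expected value when labels are sampled independently, and the maximum is attained at an assignment. Moving every $p_v$ by at most $\eta$ in total variation (TV) changes the value by at most $k\eta$.

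### 4.2 Heads and Solvers

**Definition 4.1 (Heads).** A *sampling head* is a continuous map $p:\Delta(E_n)\to\Delta_q^n$.

An *argmax head* is specified by continuous scores $z_{v,a}:\Delta(E_n)\to\mathbb R$. Its output $p_v(w)$ is a distribution on $A_v(w)=\arg\max_a z_{v,a}(w)$ that depends only on $v$ and the set $A_v(w)$. This includes breaking ties by a fixed order or uniformly at random.

**Definition 4.2 (Solver).** An *$m$-head solver* is a list $p^1,\dots,p^m$ of heads of either kind. Its value on $w$ is $\max_j\operatorname{val}(w,p^j(w))$. Its ratio is the infimum over $w$ of this value divided by $\operatorname{opt}(w)$. We write $\rho(m,n)$ for the supremum of the ratios of $m$-head solvers on $n$ variables.

**Definition 4.3 (Embedding solver).** An *embedding solver of dimension $d$* consists of continuous maps $z_{v,a}:\Delta(E_n)\to\mathbb R^d$ and a fixed distribution on $\mathbb R^d$. It draws one vector $\zeta$ from this distribution and gives each variable $v$ the smallest label maximizing $\langle z_{v,a}(w),\zeta\rangle$. Random hyperplane rounding is a special case.

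### 4.3 The Basic LP

An *LP solution* consists of distributions $\mu_v\in\Delta_q$ and $\lambda_e\in\Delta([q]^k)$ such that the $j$-th marginal of $\lambda_e$ is $\mu_{v_j}$. Its value on $w$ is $\sum_e w_e\,\mathbb E_{\lambda_e}f$, and $\operatorname{lp}(w)$ is the largest such value. The integrality curve and the integrality ratio are
$$
\gamma(c)=\inf\{\operatorname{opt}(w):\operatorname{lp}(w)\ge c\},\qquad \rho_{\rm LP}=\inf_w\frac{\operatorname{opt}(w)}{\operatorname{lp}(w)},
$$
where $w$ ranges over instances of all sizes.

**Definition 4.4 (Gap).** A *$(c,s)$-gap* is an instance $w_0$ with $\operatorname{opt}(w_0)=s$, together with a rational LP solution of value $c$. It is *half-integral* if all entries of the solution lie in $\{0,\frac12,1\}$.

The LP polytope has rational vertices, so every instance $w_0$ gives a gap with $c=\operatorname{lp}(w_0)$.

## 5 Main Theorems

The family $\mathcal F$ is arbitrary and fixed, and constants may depend on it.

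**Theorem 5.1 (Solvers do not beat the LP).** For every $(c,s)$-gap, $m\ge1$ and $\varepsilon>0$, there is $n_0$ such that the following holds for all $n\ge n_0$. Every $m$-head solver on $n$ variables has an instance $w$ with
$$
\operatorname{opt}(w)\ge c-\varepsilon,\qquad \max_j\operatorname{val}(w,p^j(w))\le s+\varepsilon .
$$
An assignment sampled from any $p^j(w)$ has value above $s+2\varepsilon$ with probability at most $\exp(-\varepsilon^2n/(kn_0))$. If the gap is half-integral, one can take $n_0\le Cm$, where $C$ depends only on the gap and $\varepsilon$.

**Theorem 5.2 (Solvers attain the LP).** For every $\varepsilon>0$ there is $m$ such that, for every $n$, some solver with $m$ sampling heads has value at least
$$
\gamma(\operatorname{lp}(w)-\varepsilon)-\varepsilon
$$
on every instance $w$. The heads can be ReLU networks with softmax outputs.

**Corollary 5.3 (Exact approximation power).**
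$$
\lim_{m\to\infty}\ \lim_{n\to\infty}\rho(m,n)=\rho_{\rm LP}.
$$

The following problems have half-integral gaps. Exceeding the listed barrier by any constant therefore requires $\Omega(n)$ heads.

| Problem | Barrier | Known polynomial-time ratio |
|---|---|---|
| Max-Cut | $1/2$ | $0.878$ (Goemans and Williamson, 1995) |
| Max-DiCut | $1/2$ | $0.874$ (Lewin et al., 2002) |
| Max-2SAT | $3/4$ | $0.940$ (Lewin et al., 2002) |

Rounding low-dimensional embeddings with fresh shared randomness does not remove the barrier.

**Corollary 5.4 (Embedding dimension).** Fix a $(c,s)$-gap, $d\ge1$ and $\varepsilon>0$. For all large $n$, every embedding solver of dimension $d$ has expected value at most $s+\varepsilon$ on some instance with optimum at least $c-\varepsilon$. For a half-integral gap, this holds whenever $d\le\kappa n$, where $\kappa>0$ depends only on the gap and $\varepsilon$.

For Max-Cut these linear bounds have the right order, and the threshold for sampling heads is exact.

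**Theorem 5.5 (Max-Cut).** Let $n\ge3$. A Max-Cut solver with $m$ sampling heads and ratio greater than $1/2$ exists if and only if $m\ge n-1$. The ratio $0.878-\varepsilon$ is achieved by an embedding solver of dimension $n$, and by $O(n/\varepsilon^2)$ argmax heads.

Continuity says nothing about unweighted instances, which form a finite set. There the obstruction appears as sensitivity to a single constraint. We identify a nonempty set of constraints with the uniform distribution on it.

**Theorem 5.6 (Unweighted instances).** For every $(c,s)$-gap and $\varepsilon>0$, there is $\kappa>0$ such that the following holds for all large $n$. Let $\mathcal A$ be any map from nonempty sets of at most $n/\kappa$ constraints to heatmaps. Then at least one of the following occurs:

1. Some such set $I$ has $\operatorname{opt}(I)\ge c-\varepsilon$ and $\operatorname{val}(I,\mathcal A(I))\le s+\varepsilon$.
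2. Two such sets $I,I'$ differ by one added constraint, and $\sum_v\mathrm{TV}(\mathcal A(I)_v,\mathcal A(I')_v)>\kappa n$.

When $\mathcal A$ outputs assignments, the last sum is the Hamming distance.

## 6 Proof Sketch and Results Overview

*Proof sketch.* The proof of Theorem 5.1 has four steps.

*First*, we simulate the symmetric group $S_N$ by a $2$-group $G$. We label the elements of $G$ by $[N]$ so that every permutation of the labels is induced, outside a small set, by a translation of $G$ (Lemma A.1). The construction repeatedly doubles a labeled set. Each doubling realizes one transposition exactly and does not increase the total error of the others.

*Second*, we replace each variable of the gap instance by a copy of $G$ (Lemma A.2). The labeling turns the LP solution into an assignment of value nearly $c$. On the other hand, any heatmap that is constant on each copy of $G$ has value at most $s$.

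*Third*, we place this instance among the solver's $n$ variables in a continuous family of ways. The placements form a highly connected space on which $G$ acts freely. Placements in the same orbit give identical weight vectors, so identifiers cannot distinguish them.

*Finally*, we measure how far each head is from being constant on the copies of $G$. For sampling heads this is a continuous equivariant map, which must vanish somewhere by the Borsuk–Ulam theorem for $2$-groups. For argmax heads, each jump is bounded by the change in a weighted count of ties. Lemma B.2 uses this count to restore continuity at the cost of a constant factor in dimension.

For Theorem 5.2, we select a nearly optimal LP solution continuously and group the variables softly by their LP marginals. The number of groups is bounded, so boundedly many heads can try every way of rounding them. $\square$

## 7 Conclusion and Future Work

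For every constraint satisfaction problem, the basic LP describes the worst-case power of continuous solvers with boundedly many heads. More depth, more parameters and better training cannot move this threshold. A better guarantee needs an ingredient outside the model, such as fresh random input features, a growing number of heads or embedding dimensions, or discrete search after the network. In particular, Theorem 5.1 does not cover sequential decoding or local search, and it makes no claim about typical instances.

Two quantitative questions remain. For general gaps, our proof gives no explicit bound on $n_0$, and it would be useful to know how quickly the number of heads must grow. We also do not determine the best ratio for a given small number of heads on a general constraint family.

## A Symmetric Gap Instances

A $2$-group here means a finite group whose order is a power of two. Random elements of finite sets are uniform unless stated otherwise.

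**Lemma A.1 (Simulating permutations).** For every $N\ge2$ and $\eta>0$, there are a $2$-group $G$ and a map $y:G\to[N]$ such that every $\pi\in S_N$ has an element $s_\pi\in G$ with
$$
\Pr_{g\in G}\big[y(s_\pi g)\ne\pi(y(g))\big]\le\eta .
$$
The law of $y(g)$ is within $\eta$ of uniform in TV. For $N=2$ one can take $G=\mathbb Z_2$.

*Proof.* **Step 1: The defect.** Suppose a $2$-group $G$ acts transitively on a finite set $\Omega$ carrying a labeling $y:\Omega\to[N]$. Define
$$
d(\pi)=\min_{h\in G}\Pr_{\omega\in\Omega}\big[y(h\omega)\ne\pi(y(\omega))\big],\qquad D=\sum_{\tau\text{ a transposition}}d(\tau).
$$
The action preserves the uniform distribution, so composing minimizers gives $d(\pi\pi')\le d(\pi)+d(\pi')$. Every permutation is a product of fewer than $N$ transpositions, so $d(\pi)\le ND$.

**Step 2: Doubling.** Let $\tau$ be a transposition of largest defect. Put
$$
\Omega'=\Omega\times\{0,1\},\qquad y'(\omega,i)=\tau^i(y(\omega)).
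$$
Let $G'=(G\times G)\rtimes\mathbb Z_2$, where the two factors $G$ act on the two copies of $\Omega$ and $\mathbb Z_2$ exchanges the copies. This is a $2$-group acting transitively on $\Omega'$.

The exchange shows that $d'(\tau)=0$. For any $\pi$, act on the first copy by a minimizer for $\pi$ and on the second by a minimizer for $\tau\pi\tau$. This gives
$$
d'(\pi)\le\tfrac12\big(d(\pi)+d(\tau\pi\tau)\big).
$$
Conjugation by $\tau$ permutes the transpositions other than $\tau$. Summing over them yields
$$
D'\le D-d(\tau)\le\Big(1-\tbinom N2^{-1}\Big)D .
$$

**Step 3: Conclusion.** Start from the trivial group acting on one point, and double until $ND\le\eta$. For $N=2$, one doubling gives $G=\mathbb Z_2$ and $D=0$. Fix $\omega_0\in\Omega$ and label $g\in G$ by $y(g\omega_0)$. By transitivity $g\omega_0$ is uniform, which proves the first claim.

Since $s_\pi g$ is uniform, the laws of $y(g)$ and $\pi(y(g))$ are within $\eta$ in TV. Averaging the latter law over $\pi\in S_N$ gives the uniform distribution, which proves the second claim. $\square$

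**Lemma A.2 (Lifting a gap).** Let $w_0$ be a $(c,s)$-gap on $r$ variables, and let $\varepsilon>0$. There are a $2$-group $G$ and an instance $\hat w$ on $[r]\times G$ such that:

1. $\hat w$ is invariant under $(u,g)\mapsto(u,gb)$ for every $b\in G$.
2. $\operatorname{opt}(\hat w)\ge c-\varepsilon$.
3. $\operatorname{val}(\hat w,p)\le s$ whenever $p_{u,g}$ does not depend on $g$.

For a half-integral gap one can take $G=\mathbb Z_2$.

*Proof.* Let $N\ge2$ be a common denominator of the LP solution $(\mu,\lambda)$, with $N=2$ in the half-integral case. For each $u$, choose a list $\alpha_u:[N]\to[q]$ with empirical distribution $\mu_u$.

For each constraint $e=(f;u_1,\dots,u_k)$, write down $N$ rows in $[q]^k$ with empirical distribution $\lambda_e$. The $j$-th column has empirical distribution $\mu_{u_j}$, so it equals $\alpha_{u_j}\circ\pi_{e,j}$ for some $\pi_{e,j}\in S_N$.

Apply Lemma A.1 with $\eta=\varepsilon/(k+1)$, and put $s_{e,j}=s_{\pi_{e,j}}$. Define $\hat w$ as the law of the constraint
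$$
\big(f;\,(u_1,s_{e,1}g),\dots,(u_k,s_{e,k}g)\big),\qquad e\sim w_0,\quad g\in G .
$$
Property 1 holds because $gb$ is uniform. For property 3, a heatmap that does not depend on $g$ has the same value as the corresponding heatmap for $w_0$.

For property 2, give $(u,g)$ the label $\alpha_u(y(g))$. Fix $e$. Except with probability $k\eta$ over $g$, the displayed constraint sees the labels
$$
\big(\alpha_{u_j}(\pi_{e,j}(y(g)))\big)_{j\le k},
$$
which form row number $y(g)$. The law of this row is within $\eta$ of $\lambda_e$. The assignment therefore has value at least $c-(k+1)\eta$. $\square$

## B The Lower Bound

For a finite group $G$, let $X_L$ be its $L$-fold join:
$$
X_L=\{\xi\in\Delta([L]\times G):\text{ for each }\ell,\text{ at most one }\xi_{\ell,h}\text{ is nonzero}\}.
$$
The group acts freely by $(b\xi)_{\ell,bh}=\xi_{\ell,h}$, and $X_L$ is $(L-2)$-connected. We use the following known theorem. See Bartsch (1992), and Dol'nikov and Karasev (2011) for the formulation with highly connected free spaces.

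**Theorem B.1 (Borsuk–Ulam theorem for $2$-groups).** Let $G$ be a $2$-group, and let $W$ be a finite-dimensional real representation of $G$ with no nonzero fixed vector. There is $L=L(G,W)$ such that every continuous equivariant map $X_L\to W$ has a zero. For $G=\mathbb Z_2$, one can take $L=\dim W+1$.

The last sentence is the classical theorem, since $X_L$ is then the sphere $S^{L-1}$ with the antipodal action.

For reference, we recall how the general case follows from the Segal conjecture. Its pro-group form (Carlsson, 1984; Adams et al., 1988) gives an $L$ such that the kernel of the stable cohomotopy map $\pi_G^W(\mathrm{pt})\to\pi_G^W(X_L)$ lies in $I\cdot\pi_G^W(\mathrm{pt})$. Here $I$ is the augmentation ideal of the Burnside ring. For a $2$-group, every class in that submodule has even degree on $G$-fixed points. The Euler class $S^0\to S^W$ has fixed-point degree one, so it is nonzero on $X_L$. A nowhere-zero equivariant map would make it vanish.

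The next lemma handles argmax heads. Its partition-of-unity argument is the one used for approximate selections by Cellina (1969).

**Lemma B.2 (Removing jumps).** Let a finite group $G$ act isometrically on a compact metric space $X$, and by linear isometries on a finite-dimensional normed space $W$. Let $F:X\to W$ be bounded and equivariant, and let $\Phi:X\to[0,B]$ be invariant. Suppose that, for each $\xi$,
$$
\|F(\xi')-F(\xi)\|\le\Phi(\xi)-\Phi(\xi')+o(1)\qquad\text{as }\xi'\to\xi. \tag{1}
$$
Let $\delta>0$ and $J=\lfloor2B/\delta\rfloor+1$. Then there is a continuous equivariant map $X\to W^J$ that is nonzero wherever $\|F\|\ge\delta$.

*Proof.* **Step 1: Level sets.** The set $\{\|F\|\ge\delta\}$ is the union of the invariant sets
$$
Y_i=\{\xi:\|F(\xi)\|\ge\delta,\ \ i\delta/2\le\Phi(\xi)<(i+1)\delta/2\},\qquad 0\le i<J.
$$
It suffices to construct, for each $i$, a continuous equivariant map $X\to W$ that is nonzero on $Y_i$.

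By (1), each $\xi\in Y_i$ has a radius $R(\xi)>0$ such that $\|F(\xi')-F(\xi)\|<\delta$ for all $\xi'\in Y_i$ at distance less than $2R(\xi)$. Taking minima over orbits makes $R$ invariant. Let $U$ be the union of the open balls $B(\xi,R(\xi))$ for $\xi\in Y_i$.

**Step 2: Convex sets avoiding zero.** For $x\in U$, put
$$
C(x)=\operatorname{conv}\{F(\xi):\xi\in Y_i,\ x\in B(\xi,R(\xi))\}.
$$
Consider a finite convex combination in $C(x)$, and let $\xi^*$ be the center of largest radius that occurs in it. All the other centers are at distance less than $2R(\xi^*)$ from $\xi^*$. The combination is therefore at distance less than $\delta$ from $F(\xi^*)$, whose norm is at least $\delta$. Hence $0\notin C(x)$. Also $C(bx)=bC(x)$ for all $b\in G$.

**Step 3: Selection.** A locally finite partition of unity on $U$, subordinate to the balls, gives a continuous map $S$ with $S(x)\in C(x)$. Its average $|G|^{-1}\sum_b b^{-1}S(bx)$ is equivariant and still lies in $C(x)$. Multiply this average by $\min\{1,\operatorname{dist}(x,X\setminus U)\}$ and extend by zero. Since $F$ is bounded, the result is continuous on $X$. It is nonzero on $U\supset Y_i$. $\square$

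**Proof of Theorem 5.1.**

**Step 1: Parameters.** Take $G$ and $\hat w$ from Lemma A.2. Define
$$
W=\Big\{F:[r]\times G\to\mathbb R^q:\ \sum_gF_{u,g}=0\text{ for every }u\Big\},\qquad (bF)_{u,g}=F_{u,gb},
$$
with the $\ell_1$ norm over all coordinates. A fixed vector is constant in $g$, and hence zero. Put
$$
\delta=\varepsilon/k,\qquad B=4rq|G|,\qquad J=\lfloor2B/\delta\rfloor+1,\qquad L=L(G,W^{mJ}),\qquad n_0=rL|G| .
$$
For a half-integral gap, $G=\mathbb Z_2$ and $\dim W=rq$. Then $n_0=2r(mJrq+1)\le Cm$.

Given $n\ge n_0$, let $K=\lfloor n/n_0\rfloor$. Identify $n_0K$ of the variables with $[r]\times[L]\times G\times[K]$, and leave the others unused.

**Step 2: A family of instances.** For $\xi\in X_L$, let $\nu_{u,g}(\xi)$ be the law of the variable
$$
(u,\ell,gh,i),\qquad (\ell,h)\sim\xi,\quad i\in[K].
$$
These laws depend continuously on $\xi$. Their supports are disjoint for distinct $(u,g)$, because $\ell$ determines $h$ on the support of $\xi$. They also satisfy
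$$
\nu_{u,g}(b\xi)=\nu_{u,gb}(\xi). \tag{2}
$$

Define $w(\xi)$ by drawing a constraint from $\hat w$ and replacing each of its variables $(u,g)$ by an independent sample from $\nu_{u,g}(\xi)$. The $k$ resulting variables are distinct, and $w(\xi)$ is continuous in $\xi$. By (2) and Lemma A.2(1),
$$
w(b\xi)=w(\xi). \tag{3}
$$
Since the supports are disjoint, every assignment for $\hat w$ can be copied onto them. Thus $\operatorname{opt}(w(\xi))\ge c-\varepsilon$ for every $\xi$.

**Step 3: The imbalance of a head.** For a head $p$, put
$$
\bar p_{u,g}(\xi)=\mathbb E_{v\sim\nu_{u,g}(\xi)}\,p_v(w(\xi)),\qquad F_{u,g}(\xi)=\bar p_{u,g}(\xi)-\frac1{|G|}\sum_{g'}\bar p_{u,g'}(\xi).
$$
By (2) and (3), $F:X_L\to W$ is equivariant. Multilinearity gives
$$
\operatorname{val}\big(w(\xi),p(w(\xi))\big)=\operatorname{val}(\hat w,\bar p(\xi)).
$$
If $\|F(\xi)\|<\delta$, each $\bar p_{u,g}(\xi)$ is within $\delta$ of its average over $g$. Lemma A.2(3) then gives
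$$
\operatorname{val}\big(w(\xi),p(w(\xi))\big)\le s+k\delta=s+\varepsilon. \tag{4}
$$

**Step 4: Verification of (1).** For a sampling head, $F$ is continuous and we take $\Phi=0$. For an argmax head, let $t_v(\xi)=\sum_{u,g}\nu_{u,g}(\xi)(v)$ and
$$
\Phi(\xi)=4\sum_v t_v(\xi)\,|A_v(w(\xi))| .
$$
This function is invariant by (2) and (3). It lies in $[0,B]$ because $\sum_v t_v=r|G|$.

Fix $\xi$. The scores are continuous, so $A_v(w(\xi'))\subset A_v(w(\xi))$ for all $v$ when $\xi'$ is close enough to $\xi$. The output at $v$ can change only if this inclusion is strict, and then it changes by at most $2$ in $\ell_1$. Since $\nu$ and $t$ are continuous,
$$
\|\bar p(\xi')-\bar p(\xi)\|_1\le2\sum_v t_v(\xi)\big(|A_v(w(\xi))|-|A_v(w(\xi'))|\big)+o(1)=\tfrac12\big(\Phi(\xi)-\Phi(\xi')\big)+o(1).
$$
Subtracting averages over $g$ at most doubles the $\ell_1$ norm, so (1) holds.

**Step 5: A common bad instance.** Apply Lemma B.2 to each of the $m$ heads and concatenate the results. This gives a continuous equivariant map $X_L\to W^{mJ}$. By Theorem B.1 it vanishes at some $\xi$. At this point every head has $\|F(\xi)\|<\delta$, so (4) holds for all heads on $w=w(\xi)$.

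**Step 6: Concentration.** Let $d_v$ be the probability that a constraint drawn from $w$ contains $v$. Changing the label of $v$ changes the value by at most $d_v$.

The variables of a constraint have distinct first coordinates, and each $\nu_{u,g}$ has atoms of mass at most $1/K$. Hence $d_v\le1/K$. Since $\sum_vd_v=k$, we get $\sum_vd_v^2\le k/K$. By McDiarmid's inequality, the value exceeds its mean by more than $\varepsilon$ with probability at most $\exp(-2\varepsilon^2K/k)$. Finally, $K\ge n/(2n_0)$. $\square$

**The three examples.** In each case take uniform marginals $\mu_v$.

- For Max-Cut, take the complete graph on $r$ vertices and let each $\lambda_e$ be uniform on the two unequal pairs of labels. Then $c=1$, and $s\to1/2$ as $r\to\infty$.
- For Max-DiCut, use the same solution on the complete directed graph. Then $c=1/2$ and $s\to1/4$.
- For Max-2SAT, take all four clauses on two variables. Let $\lambda_e$ be uniform on the two assignments that satisfy exactly one literal of $e$. Then $c=1$ and $s=3/4$.

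## C The Upper Bound

**Lemma C.1 (Continuous near-optimizers).** Let $P$ be a nonempty compact convex subset of a Euclidean space. Let $V(w,x)$ be continuous on $\Delta(E_n)\times P$ and affine in $x$. For every $\eta>0$ there is a continuous map $w\mapsto x(w)\in P$ with $V(w,x(w))\ge\max_xV(w,x)-\eta$.

*Proof.* Choose $\theta>0$ with $\theta\|x\|_2^2\le\eta$ on $P$, and let $x(w)$ maximize $V(w,x)-\theta\|x\|_2^2$. The maximizer is unique by strict concavity, and hence continuous by the maximum theorem. $\square$

**Proof of Theorem 5.2.** Put $\eta=\varepsilon/(k+2)$.

**Step 1: The heads.** The LP polytope does not depend on $w$. Lemma C.1 therefore gives a continuous LP solution $(\mu(w),\lambda(w))$ of value at least $\operatorname{lp}(w)-\eta$.

Choose a finite set $Z\subset\Delta_q$ whose open TV balls of radius $\eta$ cover $\Delta_q$, and a continuous partition of unity $(\varphi_z)_{z\in Z}$ subordinate to these balls. For each map $\psi:Z\to Z$, define
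$$
p^\psi_v(w)=\sum_{z\in Z}\varphi_z(\mu_v(w))\,\psi(z).
$$
This gives $m=|Z|^{|Z|}$ sampling heads, a number independent of $n$.

**Step 2: A folded instance.** Fix $w$ and an integer $K\ge\max\{k,k^2/\eta\}$. Draw $e=(f;v_1,\dots,v_k)\sim w$. Draw $z_j\in Z$ with probabilities $\varphi_{z_j}(\mu_{v_j})$, independently for each $j$. Draw a uniform tuple of distinct indices $i_1,\dots,i_k\in[K]$. Let $w'$ be the law of the constraint
$$
\big(f;(z_1,i_1),\dots,(z_k,i_k)\big)
$$
on the variable set $Z\times[K]$.

We construct an LP solution for $w'$ in which $(z,i)$ has marginal $z$. For each draw, start from $\lambda_e$ and modify coordinate $j$ by a maximal coupling of $\mu_{v_j}$ with $z_j$. This changes the distribution by at most $k\eta$ in TV. Average these distributions over the draws that produce the same constraint, and use product distributions for constraints of weight zero. It follows that
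$$
\operatorname{lp}(w')\ge\operatorname{lp}(w)-(k+1)\eta,\qquad\text{so}\qquad\operatorname{opt}(w')\ge\gamma(\operatorname{lp}(w)-\varepsilon).
$$

**Step 3: One head is good.** Take an optimal assignment for $w'$, and let $\beta_z$ be its empirical label distribution on $\{z\}\times[K]$. Replacing the distinct indices by independent ones changes their law by at most $k^2/K\le\eta$. Hence
$$
\mathbb E f(\beta_{z_1},\dots,\beta_{z_k})\ge\operatorname{opt}(w')-\eta .
$$
Choose $\psi(z)\in Z$ within $\eta$ of $\beta_z$. By multilinearity,
$$
\operatorname{val}(w,p^\psi(w))=\mathbb E f(\psi(z_1),\dots,\psi(z_k))\ge\operatorname{opt}(w')-(k+1)\eta .
$$

**Step 4: Networks.** Mix each head slightly with the uniform heatmap, take logarithms, and approximate the resulting continuous function uniformly by a ReLU network. After a softmax, every output can be made to lie within $\eta/k$ of $p_v^\psi(w)$ in TV. This costs at most one further $\eta$. $\square$

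**Proof of Corollary 5.3.** Adding unused variables shows that $\rho(m,n)$ is nonincreasing in $n$. It is nondecreasing in $m$, so the limits exist. For every $w_0$ and $m$, letting $\varepsilon\to0$ in Theorem 5.1 gives
$$
\lim_n\rho(m,n)\le\operatorname{opt}(w_0)/\operatorname{lp}(w_0).
$$
Conversely, $\gamma(c)\ge\rho_{\rm LP}\,c$, so the solver of Theorem 5.2 has value at least $\rho_{\rm LP}\operatorname{opt}(w)-2\varepsilon$. The uniform heatmap shows that $\operatorname{opt}(w)\ge c_0:=\min_{f\in\mathcal F}\mathbb Ef>0$. The ratio is therefore at least $\rho_{\rm LP}-2\varepsilon/c_0$ for every $n$. $\square$

## D Embeddings and Max-Cut

**Lemma D.1 (From embeddings to heads).** For every embedding solver of dimension $d$ and every $\varepsilon\in(0,1)$, there are $O(d/\varepsilon^2)$ argmax heads whose average value is within $\varepsilon$ of its expected value on every instance.

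*Proof.* Fix an instance, $k$ variables and $k$ labels. The vectors $\zeta$ that give these labels to these variables form an intersection of at most $kq$ sets, each defined by a strict or weak linear inequality. The class of all such intersections has VC dimension $O(dkq\log(kq))$ (Blumer et al., 1989).

For a class of VC dimension $D$ and any distribution, some sample of size $O(D/\eta^2)$ estimates the probability of every set in the class within $\eta$ (Talagrand, 1994). Take such a sample $\zeta_1,\dots,\zeta_m$ with $\eta=\varepsilon q^{-k}$. Let head $j$ have scores $\langle z_{v,a}(w),\zeta_j\rangle$ and break ties toward the smallest label. For every instance and every constraint, the average payoff of these heads is within $\varepsilon$ of the expected payoff. $\square$

**Proof of Corollary 5.4.** Apply Lemma D.1 and then Theorem 5.1, each with error $\varepsilon/2$. The average value of the heads is at most the best value. $\square$

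**Proof of Theorem 5.5.** Use labels $\pm1$, and describe a heatmap by its vector of means $\sigma\in[-1,1]^n$. With sums over ordered pairs,
$$
\operatorname{val}(w,\sigma)=\tfrac12-\tfrac12\sum_{u\ne v}w_{uv}\sigma_u\sigma_v .
$$

**Step 1: At most $n-2$ heads.** The set $\{\xi\in\mathbb R^n:\sum_v\xi_v=0,\ \|\xi\|_1=2\}$ is a centrally symmetric $(n-2)$-sphere. The positive and negative parts $\xi^\pm$ are probability vectors with disjoint supports. Put
$$
w(\xi)_{uv}=\tfrac12(\xi_u^+\xi_v^-+\xi_u^-\xi_v^+).
$$
This instance has optimum $1$, and $w(-\xi)=w(\xi)$. The map $\xi\mapsto(\langle\xi,\sigma^j(w(\xi))\rangle)_{j\le m}$ is continuous and odd. If $m\le n-2$, it has a zero. There $\langle\xi^+,\sigma^j\rangle=\langle\xi^-,\sigma^j\rangle$ for every $j$, so each head has value
$$
\tfrac12-\tfrac12\langle\xi^+,\sigma^j\rangle^2\le\tfrac12 .
$$

**Step 2: Exactly $n-1$ heads.** Let $\Lambda=\sum_{u\ne v}w_{uv}(e_u-e_v)(e_u-e_v)^\top$, where $e_u$ are the coordinate vectors. Then $0\preceq\Lambda\preceq2I$ and $\Lambda\mathbf 1=0$. Fix an orthonormal basis $b_1,\dots,b_{n-1}$ of $\mathbf 1^\perp$, and put
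$$
\sigma^j=\tfrac12\Lambda^{1/2}b_j\in[-1,1]^n .
$$
These heads are continuous, and $\sum_j\sigma^j(\sigma^j)^\top=\Lambda/4$. Therefore
$$
\sum_j\big(\operatorname{val}(w,\sigma^j)-\tfrac12\big)=\tfrac18\sum_{u\ne v}w_{uv}(w_{uv}+w_{vu})\ge\frac1{8n^2}.
$$
Since $\operatorname{opt}(w)\le1$, the ratio is at least $\frac12+\frac1{8n^3}$.

**Step 3: The semidefinite ratio.** Apply Lemma C.1 to the positive semidefinite matrices $Y$ with unit diagonal and the objective $\sum w_{uv}(1-Y_{uv})/2$. The columns of $Y(w)^{1/2}$ are continuous unit vectors in $\mathbb R^n$. Random hyperplane rounding achieves at least $0.878$ times this objective in expectation (Goemans and Williamson, 1995), and hence at least $0.878(\operatorname{opt}(w)-\eta)$. Since $\operatorname{opt}(w)\ge1/2$, taking $\eta=\varepsilon/4$ and applying Lemma D.1 with error $\varepsilon/4$ proves both remaining claims. $\square$

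## E Unweighted Instances

**Proof of Theorem 5.6.** Take $n_0$ from Theorem 5.1 with one head and error $\varepsilon/3$. Put
$$
M=|E_{n_0}|,\qquad \eta=\frac{\varepsilon}{12M},\qquad C=\frac{1+\ln q}{\eta^2},\qquad T=\lceil Cn\rceil,\qquad \kappa=\min\Big\{\frac1{2C},\frac{\varepsilon}{6kMn_0}\Big\}.
$$
Choose $n_0$ disjoint groups of $K=\lfloor n/n_0\rfloor$ variables. For a heatmap $p$ on $n$ variables, let $\bar p\in\Delta_q^{n_0}$ be its group averages.

**Step 1: Lists of constraints.** A *lift* of $e=(f;v_1,\dots,v_k)\in E_{n_0}$ replaces each $v_j$ by a member of group $v_j$. For large $n$ there are $K^k\ge T$ lifts. For each $e$, draw a list of $T$ lifts uniformly without replacement.

Fix an assignment $x$ and $t\le T$. The total payoff of the first $t$ lifts has mean $t\,f(\bar x_{v_1},\dots,\bar x_{v_k})$. By Hoeffding's inequality for sampling without replacement, it deviates by more than $\eta T$ with probability at most $2e^{-2\eta^2T}$. For large $n$ we have $2MTq^ne^{-2\eta^2T}<1$. We can therefore fix lists for which no such deviation occurs, for any $e,t,x$. Taking expectations extends this bound to all heatmaps.

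**Step 2: Encoding weights.** For $w\in\Delta(E_{n_0})$ and $\theta\in[0,1)$, let $I(w,\theta)$ contain the first $\lfloor Tw_e+\theta\rfloor$ lifts of each $e$. Its size is within $M$ of $T$, and thus at most $n/\kappa$ for large $n$. By Step 1, for large $n$ and every heatmap $p$,
$$
\big|\operatorname{val}(I(w,0),p)-\operatorname{val}(w,\bar p)\big|\le M\eta+2M/T\le\varepsilon/6 . \tag{5}
$$

**Step 3: A continuous head.** Suppose the second alternative of the theorem fails. Define
$$
P(w)=\int_0^1\overline{\mathcal A(I(w,\theta))}\,d\theta .
$$
For fixed $w$ and all but finitely many $\theta$, the integrand is locally constant in $w$. Dominated convergence shows that $P$ is a sampling head on $n_0$ variables.

The set $I(w,\theta)$ is obtained from $I(w,0)$ by adding at most $M$ constraints. Each group average of the output therefore changes by at most
$$
M\kappa n/K\le2M\kappa n_0\le\varepsilon/(3k)
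$$
in TV. The same bound holds between $P(w)$ and $\overline{\mathcal A(I(w,0))}$ in every group.

**Step 4: Conclusion.** Theorem 5.1 gives $w$ with $\operatorname{opt}(w)\ge c-\varepsilon/3$ and $\operatorname{val}(w,P(w))\le s+\varepsilon/3$. Let $I=I(w,0)$. Copying an optimal assignment for $w$ to the groups and using (5) gives $\operatorname{opt}(I)\ge c-\varepsilon$. By (5) and Step 3,
$$
\operatorname{val}(I,\mathcal A(I))\le\operatorname{val}(w,P(w))+\frac\varepsilon3+\frac\varepsilon6\le s+\varepsilon .
$$
This is the first alternative. $\square$
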